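\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Excess Risk beyond Local Strong Convexity:\\ When Smoothness Replaces Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how smooth a loss must be for every algorithm that approximates the minima of the empirical risk to generalize from fewer samples than parameters. Consider convex losses with $k$ bounded derivatives on the Euclidean ball of $\bbR^d$, whose population risk grows like the $p$-th power of the distance to its minimum. We prove that $\cO(\log d)$ samples suffice if $p<2k-2$, and that $d^{\Omega(1)}$ samples can be necessary if $p\ge 2k-2$. For infinitely smooth losses the dividing line is quasi-analyticity. If the population minimum is only separated, the sample complexity of convex problems is $\Theta(\log d)$ in every quasi-analytic class, including the analytic one, and $\Theta(d)$ in every other class. For non-convex problems with $d^{1-c}\ll n\ll d$ samples, we identify the worst uniform deviation of the empirical risk, its gradient and its Hessian. It is twice the value of a one-dimensional extremal problem, and it vanishes exactly for quasi-analytic classes. In these classes, and in no others, a strict saddle population risk guarantees that all empirical local minima generalize from a sublinear number of samples.
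\end{abstract}

\section{Introduction}
A model is trained by minimizing an average of $n$ losses over $d$ parameters, and it is judged by its excess risk on new data. A guarantee is most useful when it holds for every \emph{proper} algorithm, meaning every algorithm that approximates minima of the empirical risk, because it is then unaffected by the optimizer, the learning rate and the training time. Covering arguments give such guarantees when $n\gtrsim d$. This requirement cannot be removed in general, even for convex losses with Lipschitz gradients \citep{feldman2016}.

\citet{yi2022} show that curvature of the \emph{population} risk changes the picture. For convex losses with Lipschitz Hessians, a non-degenerate population minimum gives every proper algorithm an excess risk of order $\log d/n$. For non-convex losses with a strict saddle population risk, they obtain guarantees when $d/n$ is below a constant, and they suggest from experiments that these may extend to $d\gg n$. Two questions remain. Is local strong convexity the reason that the dimension disappears in the convex case? And can any smoothness assumption carry the non-convex result to $d\gg n$ on the Euclidean ball?

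We answer both questions with sharp conditions. Local strong convexity is not needed. The minimum may be degenerate, up to an order fixed by the number of derivatives of the loss. For non-convex problems no finite number of derivatives is enough, and neither is infinite differentiability. What is needed is quasi-analyticity, the property that a function is determined by its Taylor series.

Technically, we only use concentration at points chosen before the data are seen, and we then propagate the information along segments. For convex problems we touch the population risk from below with a paraboloid. The contact points have non-degenerate Hessians even if the minimum does not, and their gradients average to zero. Matrix concentration transfers these two facts to the empirical risk, and convexity together with smoothness then excludes flat directions. For non-convex problems, each Taylor coefficient of the sampling error at the origin is small once $n\ge d^{1-c}$. We show that, for $n\ll d$, this is the only constraint on the size of the sampling error.

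Our results are summarized as follows.

\textbullet\ For convex losses with $k\ge3$ bounded derivatives and population growth of order $p$, logarithmically many samples suffice if and only if $p<2k-2$ (Theorems~\ref{thm:convex} and~\ref{thm:threshold}). Under the smoothness assumption of \citet{yi2022}, the threshold is quartic growth.

\textbullet\ For infinitely smooth convex losses with a separated population minimum, the sample complexity is $\Theta(\log d)$ in quasi-analytic classes and $\Theta(d)$ in all others (Theorem~\ref{thm:dichotomy}).

\textbullet\ For non-convex losses, we find the worst uniform deviation in the range $d^{1-c}\ll n\ll d$ for every smoothness class, with its exact constant (Theorem~\ref{thm:uniform}). In particular, the linear lower bound of \citet{feldman2016} is false for analytic losses.

\textbullet\ The strict saddle guarantee extends to $d\le n^{1+c}$ in quasi-analytic classes. In every other class it fails at $d=90n$, even for a quadratic population risk (Theorem~\ref{thm:saddle}).

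\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Assumptions}
The parameter space $\cW$ is the closed Euclidean unit ball of $\bbR^d$, and $B(w,r)$ is the closed ball of radius $r$ around $w$. The norm $\|T\|$ of a multilinear form is its supremum over unit vectors. For a symmetric form it is attained with all arguments equal, by Banach's theorem. A \emph{problem} is a loss $f(w,z)$ together with a distribution of $z$. Given i.i.d.\ samples $S=(z_1,\dots,z_n)$, we write
\[
R(w)=\mE_z f(w,z),\qquad R_S(w)=\frac1n\sum_{i=1}^n f(w,z_i),
\]
and $w^*$ is a minimizer of $R$. The output of an arbitrary, possibly randomized, algorithm after $t$ steps is $w_t\in\cW$. Its optimization error is $\epsilon(t)=\mE[R_S(w_t)-\min_\cW R_S]$. The positive constants $c,C$ may change from line to line. They depend only on the parameters in the assumptions, and never on $n$, $d$ or the problem.

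We use two notions of smoothness.

\begin{assumption}[$k$-Smoothness]\label{ass:k}
For an integer $k\ge3$, each $z$ and $0\le j\le k-1$, the map $\nabla^jf(\cdot,z)$ is $L$-Lipschitz on $\cW$.
\end{assumption}

\begin{assumption}[$M$-Smoothness]\label{ass:M}
For a sequence $M=(M_j)_{j\ge0}$ of positive numbers and each $z$, the loss is infinitely differentiable, $|f(0,z)|\le M_0$, $\|\nabla f(0,z)\|\le M_1$, and
\[
\|\nabla^jf(w,z)\|\le M_j\qquad\text{for all } j\ge2,\ w\in\cW .
\]
\end{assumption}

The case $k=3$ is the smoothness assumption of \citet{yi2022}. An $M$-smooth loss is $(M_1+M_2)$-Lipschitz and is $k$-smooth for every $k$.

\subsection{Flat Functions and Quasi-Analyticity}
\begin{definition}
The sequence $M$ is \emph{quasi-analytic} if $\sum_{j\ge1}\big(\inf_{i\ge j}M_i^{1/i}\big)^{-1}=\infty$. It is \emph{analytic} if $M_j=A^{j+1}j!$ for some $A\ge1$.
\end{definition}

Analytic sequences are quasi-analytic. They cover bounded polynomials of bounded degree, and losses such as the logistic loss with bounded features. The sequence $j!\,(\log(j+2))^{j}$ is also quasi-analytic, while $j!\,(\log(j+2))^{2j}$ and $(j!)^2$ are not.

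\begin{definition}
A function $\phi\in C^\infty[0,1]$ is \emph{$M$-flat} if $\phi^{(i)}(0)=0$ for all $i\ge0$ and $|\phi^{(i)}|\le M_i$ for all $i\ge2$. For $j=0,1,2$, let
\[
h_j=\sup\{|\phi^{(j)}(1)|:\ \phi\text{ is $M$-flat}\}.
\]
\end{definition}

By the Denjoy--Carleman theorem \citep[Theorem 1.3.8]{hormander1990}, the only $M$-flat function is zero when $M$ is quasi-analytic. The next lemma, proved in Appendix~\ref{app:prelim}, is the stable form of this fact that we need.

\begin{lemma}\label{lem:continuation}
The numbers $h_0,h_1,h_2$ are all zero if $M$ is quasi-analytic, and all positive otherwise. For every $M$ and $\varepsilon\in(0,1/2)$ there are an integer $m\ge3$ and $\eta\in(0,1)$ with the following property. If $g\in C^\infty[0,1]$ satisfies $|g^{(i)}|\le M_i$ for all $i\ge2$ and $|g^{(i)}(0)|\le\eta M_i$ for $0\le i\le m$, then
\[
|g^{(j)}(1)|\le h_j+\varepsilon,\qquad j=0,1,2 .
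\]
For analytic $M$ one can take $m\le C\log(1/\varepsilon)$ and $\eta\ge\varepsilon^{C}$.
\end{lemma}

\section{Excess Risk under Convex Problems}\label{sec:convex}
Throughout this section the losses are convex and the population minimum is interior.

\begin{assumption}[Convexity]\label{ass:convex}
Each $f(\cdot,z)$ is convex on $\cW$, and $B(w^*,\rho)\subseteq\cW$ for some $\rho>0$.
\end{assumption}

\subsection{Excess Risk with Finitely Many Derivatives}
We replace local strong convexity by a growth condition, which for $p>2$ allows $\nabla^2R(w^*)=0$.

\begin{assumption}[Growth of Order $p$]\label{ass:growth}
For some $p\ge2$ and $\lambda>0$, we have $R(w)-R(w^*)\ge\lambda\|w-w^*\|^p$ on $B(w^*,\rho)$.
\end{assumption}

Concentration of the Hessian at $w^*$ is now of no use. Higher derivatives at $w^*$ are tensors, for which no concentration inequality with a logarithmic dependence on $d$ is known. We therefore look for curvature at other points.

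\begin{lemma}\label{lem:touch}
Under Assumptions~\ref{ass:k}, \ref{ass:convex} and~\ref{ass:growth}, let $0<r\le\rho$ and $\gamma=\lambda r^{p-2}/5$. There is a finitely supported probability measure $\nu$ on $B(w^*,r)$ such that $\mE_{u\sim\nu}\nabla R(u)=0$ and, for every $u$ in its support,
\[
\nabla^2R(u)\succeq2\gamma I,\qquad \|\nabla R(u)\|\le4\gamma r .
\]
\end{lemma}

The measure $\nu$ does not depend on the sample, so averages over $\nu$ concentrate. For $p<2k-2$, define
\begin{equation}\label{eq:q}
q=p\cdot\max\Big\{1,\ \frac{k-2}{2k-2-p}\Big\}.
\end{equation}
Thus $q=p$ for $p\le k$, and $q\to\infty$ as $p\to2k-2$. The empirical risk inherits growth of order $q$.

\begin{lemma}\label{lem:growth}
Under Assumptions~\ref{ass:k}, \ref{ass:convex} and~\ref{ass:growth} with $p<2k-2$, let $0<s\le\rho$. With probability at least $1-12d\exp(-cns^{2q-2})$, every $w\in\cW$ with $\|w-w^*\|\ge s$ satisfies
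\[
R_S(w)-R_S(w^*)>cs^q .
\]
\end{lemma}

\begin{theorem}\label{thm:convex}
Under Assumptions~\ref{ass:k}, \ref{ass:convex} and~\ref{ass:growth} with $p<2k-2$, every algorithm satisfies
\begin{equation}\label{eq:convex}
\mE[R(w_t)-R(w^*)]\le\frac L2\,\mE\|w_t-w^*\|^2\le C\bigg(\epsilon(t)^{2/q}+\Big(\frac{\log 2d}{n}\Big)^{1/(q-1)}\bigg).
\end{equation}
\end{theorem}

The proofs are in Appendix~\ref{app:upper}. The threshold has a simple origin. A $k$-smooth function needs a distance of order $r^{(p-2)/(k-2)}$ to lose the curvature $r^{p-2}$ of Lemma~\ref{lem:touch}. If the empirical risk were flat along a segment of constant length, convexity would force it to lose that curvature within a distance of order $r^2$. For small $r$ these are incompatible exactly when $p<2k-2$. The next theorem shows that both the threshold and the exponent $q$ are sharp.

\begin{theorem}\label{thm:threshold}
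Let $k\ge3$ and $p>k$. There are $L,\lambda,C>0$, depending only on $k$ and $p$, such that for all $n$ and $d\ge Cn^{13}$ some problem satisfies Assumptions~\ref{ass:k}, \ref{ass:convex} and~\ref{ass:growth} with $w^*=0$, $\rho=1$, and has the following property. With probability at least $2/3$ there is a unit vector $v$ such that
\begin{enumerate}
\item[i:] if $p<2k-2$, then $R_S(sv)-\min_\cW R_S\le Cs^q$ for all $s\in[0,1]$;
\item[ii:] if $p\ge2k-2$, then $v$ is an exact minimizer of $R_S$, although $R(v)-R(w^*)\ge\lambda$.
\end{enumerate}
\end{theorem}

This theorem is proved in Appendix~\ref{app:threshold}. By the first part, the power of $\epsilon(t)$ in the bound on $\mE\|w_t-w^*\|^2$ cannot be improved for $k<p<2k-2$. By the second, $\Omega(d^{1/13})$ samples are necessary from the threshold on. We have not optimized the exponent $1/13$.

The factor $\log d$ in \eqref{eq:convex} is also necessary, by a variant of the example of \citet{shalev2009}. Take $f(w,z)=a\sum_jz_jw_j^2$ with $z$ uniform on $\{0,1\}^d$, so that $R(w)=a\|w\|^2/2$. If $d\ge4^n$, then with probability at least $2/3$ some coordinate is absent from all samples, and its basis vector minimizes $R_S$.

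\subsection{Excess Risk with Infinitely Many Derivatives}
For $M$-smooth losses we drop the growth condition and only ask that the minimum be separated at one scale.

\begin{assumption}[Separation]\label{ass:sep}
For some $\Delta>0$, we have $R(w)-R(w^*)\ge\Delta$ whenever $\|w-w^*\|=\rho$.
\end{assumption}

\begin{theorem}\label{thm:dichotomy}
\leavevmode
\begin{enumerate}
\item[i:] If $M$ is quasi-analytic, then under Assumptions~\ref{ass:M}, \ref{ass:convex} and~\ref{ass:sep} every algorithm satisfies
\[
\mE[R(w_t)-R(w^*)]\le C\bigg(\epsilon(t)^{2/q}+\Big(\frac{\log 2d}{n}\Big)^{1/(q-1)}\bigg),
\]
where the finite numbers $q\ge2$ and $C$ depend only on $M,\rho,\Delta$.
\item[ii:] If $M$ is not quasi-analytic, there is $\Delta>0$ such that for all $n$ and $d\ge90n$ some problem satisfies the same assumptions with $\rho=1$ and has, with probability at least $2/3$, an exact minimizer of $R_S$ with excess risk at least $\Delta$.
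\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dichotomy}. A covering argument shows that $\cO(d)$ samples always suffice at a fixed accuracy, and the quadratic example above is $M$-smooth for $a=M_2/2$. Hence, for small fixed separation and accuracy, the number of samples that makes all proper algorithms generalize is either $\Theta(\log d)$ or $\Theta(d)$. No sequence $M$ gives an intermediate order.

\paragraph{Comparison.}
For $k=3$ and $p=2$, Theorem~\ref{thm:convex} gives $\cO(\epsilon(t)+\log(2d)/n)$. This recovers the order obtained by \citet{yi2022}, with $\epsilon(t)$ in place of $\sqrt{\epsilon(t)}$. For $p>2$, the general bounds we know of require $n\gtrsim d$ \citep{liu2018,carmon2024}, so Theorems~\ref{thm:convex} and~\ref{thm:dichotomy} improve the dependence on the dimension exponentially. In the other direction, Theorem~\ref{thm:dichotomy} extends the lower bound of \citet{feldman2016} to separated minima and to every class that is not quasi-analytic.

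\section{Excess Risk under Non-Convex Problems}\label{sec:nonconvex}
Without convexity, the behavior of $R_S$ near the population minima does not exclude empirical minima elsewhere. We therefore control the whole landscape.

\subsection{Generalization Error under Non-Convex Problems}
For $j=0,1,2$, let
\[
U_j=\sup_{w\in\cW}\|\nabla^jR_S(w)-\nabla^jR(w)\| .
\]
The next theorem makes no assumption on the shape of the population risk.

\begin{theorem}\label{thm:uniform}
For every $M$ and $\varepsilon\in(0,1/2)$ there are $c_\varepsilon,C_\varepsilon,C'_\varepsilon>0$, depending only on $M$ and $\varepsilon$, such that the following hold.
\begin{enumerate}
\item[i:] Under Assumption~\ref{ass:M}, if $n\ge C_\varepsilon(d^{1-c_\varepsilon}+\log(1/\delta))$, then with probability at least $1-\delta$,
\[
U_j\le2h_j+\varepsilon,\qquad j=0,1,2 .
\]
For analytic $M$ one can take $C_\varepsilon=\varepsilon^{-C}$ and $c_\varepsilon=c/\log(1/\varepsilon)$.
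\item[ii:] If $d\ge C'_\varepsilon n$, then for each $j\in\{0,1,2\}$ some $M$-smooth problem has $U_j\ge2h_j-\varepsilon$ with probability at least $2/3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:uniform}. If $d/n\to\infty$ and $\log d/\log n\to1$, the theorem says that the worst value of $U_j$ tends to $2h_j$. A mildly over-parameterized model can thus overfit by exactly twice the height of the tallest flat function in its smoothness class. By Lemma~\ref{lem:continuation}, uniform convergence holds with $o(d)$ samples at every accuracy if and only if $M$ is quasi-analytic.

\paragraph{Comparison.}
Every $w$ satisfies $R(w)-R(w^*)\le R_S(w)-\min R_S+2U_0$. For analytic losses, convex or not, all empirical risk minimizers therefore have excess risk at most $\varepsilon$, with probability at least $2/3$, once
\[
n\ge\varepsilon^{-C}d^{\,1-c/\log(1/\varepsilon)} .
\]
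For Lipschitz convex losses the optimal dependence is linear in $d$ \citep{feldman2016,carmon2024}, and all minimizers can fail in linear dimension \citep{burla2026}. Theorem~\ref{thm:uniform} shows that these lower bounds cannot be realized in a fixed analytic class.

\subsection{Excess Risk under Non-Convex Problems}
We use the strict saddle condition in the form given by \citet{yi2022}, where $\sigma_{\min}$ is the smallest eigenvalue.

\begin{assumption}[Strict Saddle]\label{ass:saddle}
For some $\alpha,\lambda>0$, every $w$ with $\|\nabla R(w)\|\le\alpha$ is interior to $\cW$ and satisfies $|\sigma_{\min}(\nabla^2R(w))|\ge\lambda$.
\end{assumption}

The interior local minima of $R$ then form a compact discrete set $\cM=\{w_1^*,\dots,w_K^*\}$, which we take to be non-empty. Let $\cP_\cM(w)$ be a point of $\cM$ nearest to $w$. A proper algorithm now approximates a second-order stationary point. That is, with probability at least $1-\delta$,
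\begin{equation}\label{eq:sosp}
\|\nabla R_S(w_t)\|\le\zeta(t),\qquad\nabla^2R_S(w_t)\succeq-\xi(t)I .
\end{equation}

\begin{theorem}\label{thm:saddle}
\leavevmode
\begin{enumerate}
\item[i:] Under Assumptions~\ref{ass:M} and~\ref{ass:saddle}, suppose that $2h_1<\alpha$ and $2h_2<\lambda$, which always holds when $M$ is quasi-analytic. If $n\ge Cd^{1-c}$ and $w_t$ satisfies \eqref{eq:sosp} with $\zeta(t),\xi(t)\le c$, then
\[
\mE\big[R(w_t)-R(\cP_\cM(w_t))\big]\le C\Big(\zeta(t)^2+\delta+\frac{\log 2K}{n}\Big).
\]
\item[ii:] If $M$ is not quasi-analytic, there is $\lambda>0$ such that for all $n$ and $d\ge90n$ some $M$-smooth problem has $R(w)=\lambda\|w\|^2/2$ and the following property. With probability at least $2/3$, every global minimizer of $R_S$ is interior and has excess risk at least $8\lambda/25$.
\end{enumerate}
\end{theorem}

This theorem is proved in Appendix~\ref{app:saddle}. If the points of $\cM$ are global minima of $R$, the first part bounds the expected excess risk. In the second part Assumption~\ref{ass:saddle} holds with $\alpha=\lambda/2$ and $K=1$, and the minimizers satisfy \eqref{eq:sosp} with $\zeta=\xi=0$.

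\paragraph{Comparison.}
On the Euclidean ball, the general results of \citet{mei2018}, \citet{gonen2017} and \citet{yi2022} transfer a strict saddle population landscape to the sample only when $n\gtrsim d$. Theorem~\ref{thm:saddle} shows that this is necessary under Assumption~\ref{ass:k} for any $k$, and unnecessary for analytic losses. Relative to \citet{yi2022}, the first part also replaces $K$ by $\log 2K$, and its order $1/n$ needs no assumption on spurious minima of the empirical risk.

\section{Related Works}
\paragraph{Generalization.}
\citet{shalev2009} showed that empirical risk minimization can fail for convex losses in exponential dimension, and \citet{feldman2016} reduced the dimension to $\cO(n)$. Our lower bounds in Theorems~\ref{thm:threshold}--\ref{thm:saddle} use Feldman's device of attaching independent random bits to exponentially many almost orthogonal directions. What we add is the way the bits enter the loss, which preserves convexity, population growth and prescribed derivative bounds at once. Dimension-free uniform convergence of gradients is known for structured losses such as generalized linear models \citep{foster2018}. \citet{vardi2022} found that smoothness of the activation affects whether the sample complexity of one-hidden-layer networks depends on their width. We assume no such structure. The tensor inequality behind Theorem~\ref{thm:uniform} is due to \citet{bandeira2024}, and we use the sharper form of \citet{adenali2025}.

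\paragraph{Landscape.}
\citet{mei2018} developed the approach of transferring a landscape through uniform convergence of gradients and Hessians. \citet{montanari2026} study when the landscape becomes trivial for structured models with $n$ proportional to $d$. \citet{wang2026} show that benign population landscapes need not transfer for non-smooth losses.

\paragraph{Excess Risk.}
The combination of convexity with matrix concentration at a non-degenerate minimum appears in \citet{zhang2013}, \citet{frostig2015} and \citet{yi2022}. Fast rates under population strong convexity or error bound conditions, with a polynomial dependence on $d$ for general losses, are given by \citet{zhang2017} and \citet{liu2018}. Touching a function with paraboloids is a standard idea in elliptic equations \citep{caffarelli1995}. We use it to replace a degenerate minimum by a balanced family of non-degenerate points.

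\section{Conclusion}
We have characterized the smoothness under which all proper algorithms generalize with $n\ll d$. For convex problems, logarithmically many samples suffice up to the growth order $2k-2$, and for every separated minimum when the loss class is quasi-analytic. For non-convex problems, quasi-analyticity is necessary and sufficient for a sublinear sample size.

We do not determine how far below $d^{1-c}$ the non-convex sample size can go. A poly-logarithmic version of the tensor inequality \eqref{eq:tensor}, which is left open by \citet{bandeira2024}, would make the sample sizes in Theorems~\ref{thm:uniform} and~\ref{thm:saddle} poly-logarithmic by the same proofs. Our lower bounds concern the worst proper algorithm, and they do not assert that a particular gradient method finds the bad minima.

\begin{thebibliography}{99}
\bibitem[Aden-Ali(2025)]{adenali2025} Aden-Ali, I. (2025). On the injective norm of sums of random tensors and the moments of Gaussian chaoses. arXiv:2503.10580.
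\bibitem[Bandeira et~al.(2024)]{bandeira2024} Bandeira, A.~S., Gopi, S., Jiang, H., Lucca, K., and Rothvoss, T. (2024). A geometric perspective on the injective norm of sums of random tensors. arXiv:2411.10633.
\bibitem[Burla and Livni(2026)]{burla2026} Burla, T. and Livni, R. (2026). All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.
\bibitem[Caffarelli and Cabr\'e(1995)]{caffarelli1995} Caffarelli, L.~A. and Cabr\'e, X. (1995). \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society.
\bibitem[Carmon et~al.(2024)]{carmon2024} Carmon, D., Livni, R., and Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. In \emph{AISTATS}.
\bibitem[Feldman(2016)]{feldman2016} Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}.
\bibitem[Foster et~al.(2018)]{foster2018} Foster, D.~J., Sekhari, A., and Sridharan, K. (2018). Uniform convergence of gradients for non-convex learning and optimization. In \emph{NeurIPS}.
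\bibitem[Frostig et~al.(2015)]{frostig2015} Frostig, R., Ge, R., Kakade, S.~M., and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. In \emph{COLT}.
\bibitem[Gonen and Shalev-Shwartz(2017)]{gonen2017} Gonen, A. and Shalev-Shwartz, S. (2017). Fast rates for empirical risk minimization of strict saddle problems. In \emph{COLT}.
\bibitem[H\"ormander(1990)]{hormander1990} H\"ormander, L. (1990). \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition.
\bibitem[Liu et~al.(2018)]{liu2018} Liu, M., Zhang, X., Zhang, L., Jin, R., and Yang, T. (2018). Fast rates of ERM and stochastic approximation: Adaptive to error bound conditions. In \emph{NeurIPS}.
\bibitem[Mei et~al.(2018)]{mei2018} Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 46(6A):2747--2774.
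\bibitem[Montanari and Saeed(2026)]{montanari2026} Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
\bibitem[Shalev-Shwartz et~al.(2009)]{shalev2009} Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2009). Stochastic convex optimization. In \emph{COLT}.
\bibitem[Tropp(2012)]{tropp2012} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4):389--434.
\bibitem[Vardi et~al.(2022)]{vardi2022} Vardi, G., Shamir, O., and Srebro, N. (2022). The sample complexity of one-hidden-layer neural networks. In \emph{NeurIPS}.
\bibitem[Wang et~al.(2026)]{wang2026} Wang, P., D\'iaz, M., and Jiang, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.
\bibitem[Yi et~al.(2022)]{yi2022} Yi, M., Wang, R., and Ma, Z.-M. (2022). Characterization of excess risk for locally strongly convex population risk. In \emph{NeurIPS}. arXiv:2012.02456.
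\bibitem[Zhang et~al.(2017)]{zhang2017} Zhang, L., Yang, T., and Jin, R. (2017). Empirical risk minimization for stochastic convex optimization: $O(1/n)$- and $O(1/n^2)$-type of risk bounds. In \emph{COLT}.
\bibitem[Zhang et~al.(2013)]{zhang2013} Zhang, Y., Duchi, J.~C., and Wainwright, M.~J. (2013). Communication-efficient algorithms for statistical optimization. \emph{Journal of Machine Learning Research}, 14:3321--3363.
\end{thebibliography}

\appendix
\section{Proofs in Section~\ref{sec:prelim}}\label{app:prelim}
We begin with three standard tools. The first is an interpolation inequality.

\begin{lemma}\label{lem:interp}
For each $k$ there is $C_k\ge1$ such that, if $H^{(k-1)}$ is $\Lambda$-Lipschitz on $[0,\tau]$, then
\[
\tau^j|H^{(j)}(0)|\le C_k\Big(\max_{[0,\tau]}|H|+\Lambda\tau^k\Big),\qquad0\le j<k .
\]
\end{lemma}
\begin{proof}
The Taylor polynomial of degree $k-1$ of $y\mapsto H(\tau y)$ is bounded on $[0,1]$ by $\max|H|+\Lambda\tau^k$. All norms on the polynomials of degree less than $k$ are equivalent.
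\end{proof}

The second is the classical construction of cutoff functions \citep[Section 1.3]{hormander1990}.

\begin{lemma}\label{lem:mollifier}
Suppose that $M$ is not quasi-analytic, and let $\theta\in(0,1]$. There are a smooth probability density $\varphi$ supported in $[0,\theta]$, numbers $N_i$ with $N_0=1$, and $C=C(M,\theta)$ such that, for all $i,j\ge0$,
\[
\|\varphi^{(i)}\|_{L^1}\le N_i,\qquad 4^iN_i\le CM_i,\qquad N_iN_j\le N_{i+j},\qquad \frac{(i+j)!}{i!}N_i\le N_{i+j}.
\]
\end{lemma}
\begin{proof}
The sequence $\Lambda_j=\inf_{i\ge j}M_i^{1/i}$ is non-decreasing and $\sum_j1/\Lambda_j<\infty$. Put $a_j=\min\{8/\Lambda_j,a\}$, with $a>0$ so small that $\sum_ja_j\le\theta$. Let $\varphi$ be the density of a sum of independent variables uniform on the intervals $[0,a_j]$. Its $i$-th derivative is the convolution of the measures $(\delta_0-\delta_{a_j})/a_j$, $j\le i$, with a continuous probability density. So $\varphi$ is smooth, and the first bound holds with $N_i=\prod_{j\le i}(2/a_j)$.

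We have $8/a_j=\Lambda_j$ for all large $j$, and hence $4^iN_i\le C\Lambda_i^i\le CM_i$. The last two bounds hold because $2/a_j$ is non-decreasing and $ja_j\le1$.
\end{proof}

The third provides almost orthogonal directions.

\begin{lemma}\label{lem:code}
Let $\mu\in(0,1)$ and $d\ge4\mu^{-2}\log N$. There is a set $V$ of $N$ unit vectors with $|\ip v{v'}|\le\mu$ for $v\ne v'$. For such a set and every $w\in\cW$:
\begin{enumerate}
\item[i:] if $\mu=1/4$, at most one $v\in V$ has $\ip vw\ge4/5$;
\item[ii:] if $\mu=\eta^3/2$ with $\eta\in(0,1)$, the set $V(w)=\{v\in V:\ip vw\ge\eta\}$ satisfies $\sum_{v\in V(w)}vv^\top\preceq(1+\eta)I$. Consequently, for $j\ge2$ and real $c_v$,
\[
\Big\|\sum_{v\in V(w)}c_vv^{\otimes j}\Big\|\le(1+\eta)\max_v|c_v| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the vectors uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality a given pair violates the bound with probability at most $2e^{-\mu^2d/2}\le2N^{-2}$, so $V$ exists. The first claim follows from $\|v+v'\|^2\le5/2<(8/5)^2$.

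For the second, let $a=|V(w)|$. Then $a^2\eta^2\le\|\sum_{V(w)}v\|^2\le a+a^2\mu$, so $a\le2/\eta^2$. The Gram matrix of $V(w)$ therefore has norm at most $1+a\mu\le1+\eta$. The tensor bound follows from the Cauchy--Schwarz inequality in two of the arguments.
\end{proof}

In each lower bound, a sample $z$ has i.i.d.\ coordinates $z_v$, $v\in V$. Suppose that a specified value has probability $\theta$ and that $|V|=(2/\theta)^n$. Call $v$ \emph{favored} if $z_v$ takes this value in all $n$ samples. Then
\begin{equation}\label{eq:favored}
\bbP(\text{some $v$ is favored})=1-(1-\theta^n)^{|V|}\ge1-e^{-2^n}>6/7 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:continuation}]
If $M$ is quasi-analytic, then $h_j=0$ by the Denjoy--Carleman theorem. Otherwise take $\varphi$ from Lemma~\ref{lem:mollifier} with $\theta=1$. A small multiple $\phi$ of $\mathbf 1_{[0,\infty)}*\varphi$ is $M$-flat, and so are its translates to the right. Each of $\phi,\phi',\phi''$ is non-zero somewhere in $(0,1]$, so $h_j>0$.

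Suppose that no $m$ and $\eta$ have the stated property. Then for some $j$ and infinitely many $m$ there are functions $g_m$, obeying the derivative bounds, with $|g_m^{(i)}(0)|\le M_i/m$ for $i\le m$ and $|g_m^{(j)}(1)|>h_j+\varepsilon$. By the Arzel\`a--Ascoli theorem and a diagonal argument, a subsequence converges uniformly with all derivatives. The limit $\phi$ is $M$-flat and has $|\phi^{(j)}(1)|\ge h_j+\varepsilon$, a contradiction.

Finally let $M_i=A^{i+1}i!$. Then $g$ extends holomorphically to the complex $1/(2A)$-neighborhood of $[0,1]$, with a bound depending only on $A$. Its Taylor series at $0$ gives $|g|\le2A(\eta+4^{-m})$ on the disc of radius $1/(4A)$. Hadamard's three-circles theorem, applied along a finite chain of discs, yields $|g|\le C(\eta+4^{-m})^c$ on the disc of radius $1/(4A)$ around $1$. Cauchy's estimates give the same bound for $g'(1)$ and $g''(1)$, and the last claim follows.
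\end{proof}

\section{Proofs in Section~\ref{sec:convex}}
\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:upper}
In this subsection we translate the coordinates so that $w^*=0$. We also divide the loss by $L$, so that $L=1$.

\begin{proof}[Proof of Lemma~\ref{lem:touch}]
The function
\[
\Psi(a)=\max_{\|u\|\le r}\big\{\gamma\|u-a\|^2-R(u)\big\}
\]
is convex and coercive on $\bbR^d$. Let $a$ be its minimizer. By Danskin's theorem, $\partial\Psi(a)$ is the convex hull of the vectors $2\gamma(a-u)$ over the maximizers $u$. Since $0\in\partial\Psi(a)$, some finitely supported measure $\nu$ on the maximizers has mean $a$. In particular $\|a\|\le r$.

If $\|u\|=r$, Assumption~\ref{ass:growth} gives
\[
\gamma\|u-a\|^2-R(u)\le4\gamma r^2-R(0)-5\gamma r^2<-R(0)\le\Psi(a).
\]
Every maximizer is therefore interior, and the optimality conditions read $\nabla R(u)=2\gamma(u-a)$ and $\nabla^2R(u)\succeq2\gamma I$. All the claims follow.
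\end{proof}

We use the matrix Hoeffding inequality \citep[Theorem 1.3]{tropp2012}. For independent, centered, symmetric $D\times D$ matrices with $\|X_i\|\le b$,
\begin{equation}\label{eq:hoeffding}
\bbP\Big(\Big\|\frac1n\sum_{i=1}^nX_i\Big\|\ge x\Big)\le2D\exp\Big(-\frac{nx^2}{8b^2}\Big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $r=c_0s^{q/p}$, where $c_0\le1/2$ is chosen below. Since $s\le1$, we have $r\le c_0s$. Take $\gamma$ and $\nu$ from Lemma~\ref{lem:touch}. For $\|w\|=s$ and $y\in[0,1]$, define
\[
g_{w,z}(y)=\mE_{u\sim\nu}f\big(u+y(w-u),z\big)-f(0,z).
\]
Let $G_w$ be its average over $S$ and $\bar G_w$ its expectation over $z$. These functions are convex, and $G_w(1)=R_S(w)-R_S(0)$. Lemma~\ref{lem:touch} gives
\begin{equation}\label{eq:pop}
\bar G_w(0)\ge0,\qquad \bar G_w'(0)=-\mE_\nu\ip{\nabla R(u)}u\ge-4\gamma r^2,\qquad \bar G_w''(0)\ge2\gamma(s-r)^2\ge\frac{\gamma s^2}2 .
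\end{equation}

\emph{Concentration.} The numbers $g_{w,z}^{(j)}(0)$, $j=0,1,2$, are the values at $(x,x_0)=(w/s,1)$ of the following quadratic forms on $\bbR^{d+1}$:
\[
x_0^2\,\mE_\nu[f(u,z)-f(0,z)],\qquad x_0\,\mE_\nu\ip{\nabla f(u,z)}{sx-x_0u},\qquad \mE_\nu\nabla^2f(u,z)[sx-x_0u,\,sx-x_0u].
\]
These forms do not depend on $w$, and each has norm at most $2s$. Apply \eqref{eq:hoeffding} to each with $b=4s$ and deviation $\gamma r^2/2$, and note that $\|(w/s,1)\|^2=2$. Outside an event of probability at most
\begin{equation}\label{eq:fail}
6(d+1)\exp\Big(-\frac{n\gamma^2r^4}{512s^2}\Big),
\end{equation}
we have $|G_w^{(j)}(0)-\bar G_w^{(j)}(0)|\le\gamma r^2$ for $j=0,1,2$ and all $\|w\|=s$. By \eqref{eq:pop},
\begin{equation}\label{eq:emp}
G_w(0)\ge-\gamma r^2,\qquad G_w'(0)\ge-5\gamma r^2,\qquad G_w''(0)\ge\gamma s^2/4 .
\end{equation}

\emph{No flat direction.} Suppose that \eqref{eq:emp} holds and $G_w(1)\le\gamma r^2$ for some $\|w\|=s$. Put $H(y)=G_w(y)-G_w(0)-yG_w'(0)$. By convexity,
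\[
0\le H(y)\le yH(1)\le7\gamma r^2y .
\]
Moreover $H^{(k-1)}$ is $(2s)^k$-Lipschitz. For every $\tau\in(0,1]$, Lemma~\ref{lem:interp} gives
\[
\frac{\gamma s^2}4\le H''(0)\le C_k\Big(\frac{7\gamma r^2}\tau+(2s)^k\tau^{k-2}\Big).
\]
Take $\tau=112C_kr^2/s^2$, which is at most $1$ for small $c_0$. The first term on the right becomes $\gamma s^2/16$. Substituting $\gamma=\lambda r^{p-2}/5$ and rearranging, we obtain
\[
\lambda s^{k-2}\le C_k'\,r^{2k-2-p}\le C_k'\,c_0^{2k-2-p}s^{k-2},
\]
where $C_k'$ depends only on $k$ and the last step uses \eqref{eq:q}. As $p<2k-2$, this is false for a small enough $c_0=c_0(k,p,\lambda)$.

Hence $R_S(w)-R_S(0)>\gamma r^2=\lambda c_0^ps^q/5$ for all $\|w\|=s$. By convexity the same holds for $\|w\|\ge s$. Finally, \eqref{eq:fail} is at most $12d\exp(-cns^{2q-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
The first inequality holds because $\nabla R(0)=0$. Let $Y=R_S(w_t)-\min R_S$. For $s\le\rho$, Lemma~\ref{lem:growth} gives
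\[
\bbP(\|w_t\|\ge s)\le\bbP(Y>cs^q)+\min\big\{1,12d\,e^{-cns^{2q-2}}\big\}.
\]
Multiplying by $2s$ and integrating over $[0,\rho]$,
\[
\mE\min\{\|w_t\|,\rho\}^2\le C\,\mE Y^{2/q}+C\Big(\frac{\log2d}n\Big)^{1/(q-1)} .
\]
Since $\cW$ has diameter $2$, we have $\|w_t\|\le(2/\rho)\min\{\|w_t\|,\rho\}$. Since $q\ge2$, Jensen's inequality gives $\mE Y^{2/q}\le\epsilon(t)^{2/q}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
\begin{proof}
On the unit ball, growth of order $2k-2$ implies growth of every larger order. We may thus assume $k<p\le2k-2$. Put $\beta=(p-2)/(k-2)\in(1,2]$.

\emph{Construction.} Let $r_0$ be the power of two in $(1/(16n),1/(8n)]$, and let $\eta=r_0^2$. Take $V$ from Lemma~\ref{lem:code} with $N=4^n$ and $\mu=\eta^3/2$, which is possible for $d\ge Cn^{13}$. A sample consists of independent uniform bits $z_v\in\{0,1\}$, $v\in V$, and an independent bit $z_\circ$ with $\bbP(z_\circ=1)=r_0$. Fix smooth convex functions $\chi,\psi$ on $\bbR$ such that
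\begin{gather*}
\chi=0\text{ on }(-\infty,1],\qquad 0\le\chi''\le2,\qquad\chi''=2\text{ on }[2,\infty),\\
\psi=0\text{ on }(-\infty,5],\qquad\psi'=1\text{ on }[6,\infty).
\end{gather*}
Then $(y-2)_+^2\le\chi(y)\le y^2$ and $(y-6)_+\le\psi(y)\le(y-5)_+$. For each power of two $r\in[r_0,1]$, let $\ell_r=r^\beta\ge\eta$ and
\[
Q_r(w,z)=\|w\|^2-\frac1{1+\eta}\sum_{v\in V}z_v\,\ell_r^2\,\chi\Big(\frac{\ip vw}{\ell_r}\Big).
\]
The loss is
\[
f(w,z)=z_\circ\|w\|^2+\sum_rr^p\,\psi\Big(\frac{Q_r(w,z)}{r^2}\Big).
\]

\emph{Convexity.} Only vectors in $V(w)$ contribute to $Q_r$ and its derivatives at $w$. Lemma~\ref{lem:code} gives, on $\cW$,
\begin{equation}\label{eq:Q}
0\preceq\nabla^2Q_r\preceq2I,\qquad\|\nabla^jQ_r\|\le C\ell_r^{2-j}\quad(2\le j\le k).
\end{equation}
So $Q_r$ is convex. Since $\psi$ is convex and non-decreasing, $f$ is convex. Also $f\ge0$ and $f(0,z)=0$, so $\min R=\min R_S=0$.

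The function $Q_r$ and its gradient vanish at $0$, and hence $Q_r\ge0$. The point
\[
w'=w-\tfrac12\nabla Q_r(w)=\int_0^1\big(I-\tfrac12\nabla^2Q_r(yw)\big)w\,dy
\]
lies in $\cW$ by \eqref{eq:Q}. Therefore $0\le Q_r(w')\le Q_r(w)-\|\nabla Q_r(w)\|^2/4$, that is,
\begin{equation}\label{eq:selfbound}
\|\nabla Q_r\|^2\le4Q_r\le4 .
\end{equation}

\emph{Smoothness.} Fix $1\le m\le k$. By Fa\`a di Bruno's formula, the $m$-th derivative of the summand at scale $r$ is a sum, over the partitions $\pi$ of $\{1,\dots,m\}$, of the terms
\[
r^p\,\psi^{(|\pi|)}(Q_r/r^2)\bigotimes_{J\in\pi}r^{-2}\nabla^{|J|}Q_r .
\]
For each $\pi$ we bound the sum over $r$.

Suppose first that $\pi$ has one block. If $m\le2$, the term has norm at most $2r^{p-2}$, which is summable. If $m\ge3$, it has the form $\sum_{v\in V(w)}c_{v,r}v^{\otimes m}$ with $|c_{v,r}|\le Cr^{p-2}\ell_r^{2-k}=C$. Moreover $c_{v,r}=0$ unless $\ip vw\in(\ell_r,2\ell_r)$. These intervals are disjoint for different $r$, so $|\sum_rc_{v,r}|\le C$. Lemma~\ref{lem:code} then bounds the sum over $r$ by a constant.

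Suppose next that $\pi$ has at least two blocks. The term vanishes unless $Q_r\le6r^2$. In that case, by \eqref{eq:Q} and \eqref{eq:selfbound}, a block of size $j\ge1$ contributes a factor of norm at most $Cr^{-j}(r/\ell_r)^{(j-2)_+}$. With at least two blocks, $\sum_{J\in\pi}(|J|-2)_+\le k-3$. As $r/\ell_r\ge1$, the term has norm at most
\[
Cr^{p-k}(r/\ell_r)^{k-3}=Cr^{\beta-1},
\]
which is summable because $\beta>1$. Thus Assumption~\ref{ass:k} holds with $L=L(k,p)$.

\emph{Population growth.} By Lemma~\ref{lem:code} and $\chi(y)\le y^2$, we have $\mE Q_r(w,z)\ge\|w\|^2/2$. If $\|w\|\ge4r_0$, use the scale $r\in(\|w\|/8,\|w\|/4]$. Jensen's inequality gives $R(w)\ge r^p\psi(8)\ge8^{-p}\|w\|^p$. If $\|w\|<4r_0$, then $R(w)\ge r_0\|w\|^2\ge\|w\|^3/4\ge8^{-p}\|w\|^p$. So Assumption~\ref{ass:growth} holds with $\lambda=8^{-p}$.

\emph{The empirical risk.} By \eqref{eq:favored}, with probability at least $6/7-1/8>2/3$ there is a $v$ such that all samples have $z_v=1$ and $z_\circ=0$. For these samples and $s\in[0,1]$,
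\[
Q_r(sv,z)\le s^2-(1-\eta)(s-2\ell_r)_+^2\le r^2+4\ell_rs .
\]
The summand at scale $r$ therefore vanishes if $s\le r^{2-\beta}$, and it is at most $4sr^{p-2+\beta}$ otherwise. If $p=2k-2$, then $\beta=2$ and $R_S(v)=0$. If $p<2k-2$, summing over $r<s^{1/(2-\beta)}$ gives $R_S(sv)\le Cs^{p/(2-\beta)}=Cs^q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}
\begin{proof}[Proof of the first part]
Take $m,\eta$ from Lemma~\ref{lem:continuation} with $\varepsilon=\min\{\Delta/2,1/4\}$. For a unit vector $x$, let $g(y)=R(w^*+y\rho x)-R(w^*)$ on $[0,1]$. This function is non-negative and non-decreasing, and $|g^{(i)}|\le M_i$ for $i\ge2$. Since $g(1)\ge\Delta>h_0+\varepsilon$, some $i\le m$ has $|g^{(i)}(0)|>\eta M_i$. Let $\eta'=\eta\min_{i\le m}M_i$. For $\tau\in(0,1]$, Lemma~\ref{lem:interp} gives
\[
\eta'\tau^m\le C_{m+1}\big(g(\tau)+M_{m+1}\tau^{m+1}\big).
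\]
Thus $g(\tau)\ge c\tau^m$ for all $\tau$ below a constant. By monotonicity this holds on $[0,1]$ with a smaller $c$, which does not depend on $x$. So Assumption~\ref{ass:growth} holds with $p=m$. Theorem~\ref{thm:convex} applies with $k=m$, since $m<2m-2$, and it gives the claim with $q=m$.
\end{proof}

\begin{proof}[Proof of the second part]
Take $V$ from Lemma~\ref{lem:code} with $N=4^n$ and $\mu=1/4$, which is possible for $d\ge90n$. Let the $z_v$ be independent uniform bits. Fix a smooth $b:\bbR\to[0,1]$ that is $0$ on $(-\infty,4/5]$ and $1$ on $[9/10,\infty)$. Choose $\theta\in(0,1/10]$ with $\theta\max|b''|\le1$. Let $X,Y$ be independent with the density $\varphi$ of Lemma~\ref{lem:mollifier}, and define
\[
f_0(w,z)=\mE_{X,Y}\Big(\|w\|^2-X-1+2\theta-2\theta\sum_{v\in V}z_v\,b(\ip vw-Y)\Big)_+ .
\]
Near each point of $\cW$, at most one term of the sum is non-zero. The expression in parentheses is thus convex in $w$, and so is $f_0$.

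The loss $f_0$ is non-negative and vanishes near $0$. For a unit vector $w$, the sum vanishes with probability at least $1/2$ over $z$, and then $f_0(w,z)\ge\theta$. Hence $\mE f_0(w,z)\ge\theta/2$ on the unit sphere. On the other hand, if $z_v=1$, then $f_0(v,z)=\mE(-X)_+=0$. By \eqref{eq:favored}, some $v\in V$ is an exact empirical minimizer with probability at least $2/3$.

It remains to bound the derivatives. Locally $f_0=\Psi(\|w\|^2,\ip vw)$ for some $v\in V\cup\{0\}$, where
\[
\Psi(a,a')=\mE\big(a-X-1+2\theta-2\theta b(a'-Y)\big)_+ .
\]
For $a\le1$ the integrand lies in $[0,1]$. Differentiating the densities gives $|\partial_1^i\partial_2^j\Psi|\le N_iN_j\le N_{i+j}$. For a unit vector $x$, the chain rule gives
\[
\nabla^mf_0(w,z)[x,\dots,x]=\sum_{j\le m/2}\frac{m!}{j!\,(m-2j)!}\,\partial_1^j\big(2\ip wx\partial_1+\ip vx\partial_2\big)^{m-2j}\Psi .
\]
By Lemma~\ref{lem:mollifier}, the absolute value is at most
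\[
\sum_{j\le m/2}\frac{m!\,3^{m-2j}}{j!\,(m-2j)!}N_{m-j}\le N_m\sum_{j\le m/2}\binom{m-j}j3^{m-2j}\le4^mN_m\le CM_m .
\]
So $f=f_0/C$ is $M$-smooth, and the claim holds with $\Delta=\theta/(2C)$.
\end{proof}

\section{Proofs in Section~\ref{sec:nonconvex}}
\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
We use the Euclidean case of Theorem 1.2 of \citet{adenali2025}. For $i$-linear forms $T_1,\dots,T_n$ on $\bbR^d$, independent uniform signs $e_1,\dots,e_n$ and any $\beta>0$,
\[
\mE\Big\|\sum_{a=1}^ne_aT_a\Big\|\le\Big(i\sum_{l=0}^i\beta^{1-l}\sigma_l^2\Big)^{1/2},\qquad
\sigma_l^2=\sup_{\|x_1\|,\dots,\|x_i\|\le1}\ \sum_{|J|=i-l}\ \sum_{a=1}^n\|T_a(x_J,\cdot)\|_F^2 .
\]
Here $T_a(x_J,\cdot)$ is the $l$-linear form obtained by fixing the arguments indexed by $J$, and $\|\cdot\|_F$ is the Frobenius norm. If all $\|T_a\|\le1$, then $\sigma_0^2\le n$ and $\sigma_l^2\le n\binom ild^{l-1}$ for $l\ge1$. The choice $\beta=d^{1-1/i}$ gives
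\begin{equation}\label{eq:tensor}
\mE\Big\|\sum_{a=1}^ne_aT_a\Big\|\le\sqrt{i\,2^i\,n\,d^{1-1/i}} .
\end{equation}

\begin{proof}[Proof of the first part]
Let $F=(R_S-R)/2$, so that $\|\nabla^iF\|\le M_i$ on $\cW$ for $i\ge2$. Take $m,\eta$ from Lemma~\ref{lem:continuation} with accuracy $\varepsilon/2$. Symmetrization and \eqref{eq:tensor}, or a variance bound when $i=0$, give
\[
\mE\|\nabla^iF(0)\|\le M_i\sqrt{m2^md^{1-1/m}/n},\qquad0\le i\le m .
\]
This is at most $\eta M_i/2$ if $n\ge4m2^m\eta^{-2}d^{1-1/m}$. Replacing one sample changes $\|\nabla^iF(0)\|$ by at most $M_i/n$. By McDiarmid's inequality, with probability at least $1-(m+1)e^{-n\eta^2/2}$,
\[
\|\nabla^iF(0)\|\le\eta M_i\qquad\text{for all }0\le i\le m .
\]

On this event fix $j\in\{0,1,2\}$, $w\in\cW$ and unit vectors $x_1,\dots,x_j$. Define $g$ on $[0,1]$ by
\[
g^{(j)}(y)=\nabla^jF(yw)[x_1,\dots,x_j],\qquad g^{(i)}(0)=0\quad(i<j).
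\]
For $i\ge j$ we have $|g^{(i)}(y)|\le\|\nabla^iF(yw)\|$. As $j\le2$, the function $g$ satisfies the hypotheses of Lemma~\ref{lem:continuation}, and so $|g^{(j)}(1)|\le h_j+\varepsilon/2$. Taking the supremum gives $U_j\le2h_j+\varepsilon$. The claim follows with $c_\varepsilon=1/m$ and $C_\varepsilon=4m2^m\eta^{-2}$. For analytic $M$, the bounds on $m$ and $\eta$ in Lemma~\ref{lem:continuation} give the stated values.
\end{proof}

\begin{proof}[Proof of the second part]
Choose an $M$-flat $\phi$ with $|\phi^{(j)}(1)|\ge h_j-\varepsilon/4$, and extend it by zero to the negative axis. Let $\eta\le1/2$ be the reciprocal of an integer. Take $V$ from Lemma~\ref{lem:code} with $N=(2/\eta)^n$ and $\mu=\eta^3/2$, which is possible for $d\ge16\eta^{-6}\log(2/\eta)\,n$. Let the $z_v$ be independent, equal to $-1$ with probability $\eta$ and to $1$ otherwise. Define
\[
f(w,z)=\frac1{1+\eta}\sum_{v\in V}z_v\,\phi(\ip vw-\eta).
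\]
This loss vanishes near $0$, and it is $M$-smooth by Lemma~\ref{lem:code}.

By \eqref{eq:favored}, with probability at least $2/3$ some $v$ has $z_v=-1$ in all samples. Since $\mu<\eta$, only the term of $v$ is non-zero near $w=v$. As $\mE z_v=1-2\eta$,
\[
U_j\ge2\,\frac{1-\eta}{1+\eta}\,|\phi^{(j)}(1-\eta)| .
\]
The right side is at least $2h_j-\varepsilon$ for a small enough $\eta=\eta(M,\varepsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:saddle}}\label{app:saddle}
\begin{proof}[Proof of the first part]
Let $\kappa=\min\{\alpha-2h_1,\lambda-2h_2,1\}/3$. By Theorem~\ref{thm:uniform}, if $n\ge Cd^{1-c}$, then with probability at least $1-e^{-cn}$,
\begin{equation}\label{eq:good}
U_1\le\alpha-2\kappa,\qquad U_2\le\lambda-2\kappa .
\end{equation}
Assume \eqref{eq:good}, and let $w$ satisfy $\|\nabla R_S(w)\|\le\zeta\le\kappa$ and $\nabla^2R_S(w)\succeq-\kappa I$. We connect $w$ to a point of $\cM$. For $y\in[0,1]$, define
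\[
\Phi_y(x)=\nabla R(x)+y\big(\nabla R_S(x)-\nabla R(x)-\nabla R_S(w)\big).
\]
Every zero $x$ of $\Phi_y$ has $\|\nabla R(x)\|\le\alpha-\kappa$. It is therefore interior, and $|\sigma_{\min}(\nabla^2R(x))|\ge\lambda$. Consider the compact set
\[
Z=\{(y,x)\in[0,1]\times\cW:\ \Phi_y(x)=0,\ \nabla^2R(x)\succeq\lambda I\}.
\]
We have $\Phi_1(w)=0$ and $\sigma_{\min}(\nabla^2R(w))\ge-\lambda+\kappa$, so $(1,w)\in Z$.

On $Z$ the Jacobian of $\Phi_y$ is at least $2\kappa I$. Zeros close to a point of $Z$ belong to $Z$, because $\sigma_{\min}(\nabla^2R)$ avoids $(-\lambda,\lambda)$ on zeros. By the implicit function theorem the projection $Z\to[0,1]$ is a local homeomorphism, and by compactness it is a covering map. So there is a continuous path $x(y)$ with $(y,x(y))\in Z$ and $x(1)=w$. Its endpoint $x(0)$ is some $w_i^*\in\cM$.

Let $r=\kappa/M_3$. On $B(w_i^*,r)\cap\cW$ the Jacobian of $\Phi_y$ is at least $\kappa I$. Whenever $x(y)$ lies in this set,
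\[
\|x(y)-w_i^*\|\le\frac{\|\Phi_y(w_i^*)\|}\kappa\le\frac{\zeta+\|\nabla R_S(w_i^*)\|}\kappa=:b .
\]
If $b<r$, the path never leaves the set and $\|w-w_i^*\|\le b$. Otherwise $\|w-w_i^*\|\le2\le2b/r$. In both cases,
\[
R(w)-R(\cP_\cM(w))\le\frac{M_2}2\|w-\cP_\cM(w)\|^2\le C\Big(\zeta^2+\max_{i\le K}\|\nabla R_S(w_i^*)\|^2\Big).
\]

Each $\nabla R_S(w_i^*)$ is an average of independent centered vectors of norm at most $M_1+M_2$. Its expected norm is at most $C/\sqrt n$, so McDiarmid's inequality and a union bound give $\mE\max_i\|\nabla R_S(w_i^*)\|^2\le C\log(2K)/n$. When \eqref{eq:sosp} or \eqref{eq:good} fails, we use $R(w_t)-R(\cP_\cM(w_t))\le2M_2$. This contributes at most $2M_2(\delta+e^{-cn})\le C(\delta+1/n)$.
\end{proof}

\begin{proof}[Proof of the second part]
Take $V$ from Lemma~\ref{lem:code} with $N=4^n$ and $\mu=1/4$, and let the $z_v$ be independent uniform signs. Take $\varphi$ from Lemma~\ref{lem:mollifier} with $\theta=0.05$, and let $b=\mathbf 1_{[0.8,\,0.85]}*\varphi$. Then $b$ is supported in $[0.8,0.9]$, $b(0.85)=1$, and $|b^{(i)}|\le CM_i$. Define
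\[
f(w,z)=\lambda\Big(\frac{\|w\|^2}2+\sum_{v\in V}z_v\,b(\ip vw)\Big).
\]
Near each point at most one term of the sum is non-zero, so $f$ is $M$-smooth for a small $\lambda=\lambda(M)$. Its population risk is $\lambda\|w\|^2/2$.

By \eqref{eq:favored}, with probability at least $2/3$ some $v$ has $z_v=-1$ in all samples, and then $R_S(0.85v)<0$. Any global minimizer $w$ of $R_S$ must therefore have $y=\ip{v'}w\in[0.8,0.9]$ for some $v'\in V$. Replacing $w$ by $yv'$ leaves the sum over $V$ unchanged, and it strictly decreases the norm unless $w=yv'$. Hence $w=yv'$. This point is interior, and $R(w)\ge8\lambda/25$.
\end{proof}

\end{document}
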